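# On the Limits of Minimizing the Multiclass and Multi-label C-Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiclass and multi-label $\mathcal C$-bounds of Laviolette, Morvant, Ralaivola and Roy contain a maximum over the wrong outputs. We determine what this maximum costs computationally. A single convex quadratic program reaches an explicit value $F(\mu,\sigma)$ whenever some vote has a margin with mean $\mu$ and variance $\sigma^2$. For multi-label votes, under Gap-ETH, no polynomial-time algorithm improves on $F$, throughout the range where the $\mathcal C$-bound beats the first-order bound. With three classes, it is NP-hard to tell a minimum of $0$ from a minimum of $1-o(1)$. We also give approximation schemes, with matching lower bounds on their running times.

## 1 Introduction

The $\mathcal C$-bound [1, 2] controls the risk of a weighted majority vote by the first two moments of its margin. With two classes the margin is linear in the weights, and MinCq [3] minimizes the bound by quadratic programming. Laviolette et al. [4, 5] extended the bound to multiclass and multi-label votes. They observed that the maximum in the margin is an obstacle to designing an algorithm, and proposed linear relaxations. How well their unrelaxed bounds can be minimized was left open.

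Later second-order methods either treat binary votes [6], or merge all wrong classes and thus use a linear margin [7, 8]. Zhang and Zhou [9] optimize a multiclass margin distribution through a sequence of convex problems. We know of no earlier approximation guarantee or lower bound for the unrelaxed $\mathcal C$-bounds. The nearest hardness results are those of Goel et al. [10] on training ReLUs, which concern a different objective and Euclidean constraints.

In this work, we obtain matching upper and lower bounds. Let $N$ be the input size.

- **An exact threshold.** A quadratic program reaches the value $F(\mu,\sigma)$ of Equation (3). For multi-label votes with $\sigma^2<\mu(1-\mu)$, reaching $F(\mu,\sigma)-\varepsilon$ is impossible in time $N^{o(\log N)}$, whereas time $N^{O(\log N)}$ suffices to match the vote's own $\mathcal C$-bound up to $\varepsilon$. For instance, if some vote has constant margin $\gamma$, the optimum is $0$ and the best polynomial-time guarantee is exactly $\big(\frac{1-\gamma}{1+\gamma}\big)^2$.
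- **Three classes.** Given a vote of constant margin $\gamma$, the same program reaches $1-\gamma$. Reaching $1-\gamma^{1-\varepsilon}$ is NP-hard.
- **The optimal exponent.** Competing within a small constant with all multiclass votes of mean margin at least $\gamma$ takes time $N^{\Theta(1/\gamma^2)}$.

The lower bounds in the first and third items assume Gap-ETH.

Several tools are borrowed. The approximation schemes enumerate sparse mixtures, as in [11, 12]. The multi-label reduction uses a variant of the birthday repetition of Aaronson et al. [13]. Subset gadgets that force balanced weights go back to Althöfer [14], and were combined with birthday repetition for Nash equilibria by Braverman et al. [15].

Section 2 states the problem and Section 3 gives the algorithms. The lower bounds are proved in Section 4 for multiclass votes and in Section 5 for multi-label votes. Section 6 discusses their scope.

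## 2 The $\mathcal C$-bound as an Optimization Problem

An *instance* lists the true outputs $y_i$ of $m$ examples, repetitions allowed, and the outputs $h(i)$ of $n$ voters. Outputs lie in $\{1,\dots,Q\}$ in the multiclass setting and in $\{0,1\}^Q$ in the multi-label setting. Unless stated otherwise, $\mathbf E$ averages over the examples and $\|\cdot\|$ is the corresponding $L^2$ norm.

**Definition 1 (the strengths and the margin).** Let $w\in\mathbb R_+^n$. In the multiclass setting, put
$$s_{ij}(w)=\sum_h w_h\big[\mathbf I(h(i)=y_i)-\mathbf I(h(i)=j)\big]\quad(j\ne y_i),\qquad M_i(w)=\min_j s_{ij}(w).$$
In the multi-label setting, let $s_{ij}(w)$ be the weight of the voters that are right on label $j$ of example $i$, minus the weight of the others, and put
$$M_i(w)=\min_{\emptyset\ne A\subseteq\{1,\dots,Q\}}\ \sum_{j\in A}s_{ij}(w).$$

For a distribution $\rho$ on the voters, these are the margins of [4, Definitions 2 and 5]. We have multiplied the second by $2$, which leaves the $\mathcal C$-bound unchanged. In both settings $M_i$ is concave and positively homogeneous, and
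$$M_i(w)\ \le\ \min_j s_{ij}(w)\ \le\ \max\{M_i(w),0\}\ \le\ \|w\|_1. \tag{1}$$

Write $\mu_1=\mathbf E\,M_i(\rho)$ and $\mu_2=\mathbf E\,M_i(\rho)^2$. The $\mathcal C$-bound is $\mathcal C(\rho)=1-\mu_1^2/\mu_2$ if $\mu_1>0$, and we set $\mathcal C(\rho)=1$ otherwise. Minimizing a quadratic gives the parametric form (compare [8])
$$\mathcal C(\rho)=\min_{u\ge0}\ \mathbf E\,\big(1-uM_i(\rho)\big)^2. \tag{2}$$
The $\mathcal C$-bound improves on Markov's first-order bound $1-\mu_1$ exactly when $\mu_2<\mu_1$ (given $\mu_1>0$).

We use the following bounded-occurrence form of the hypothesis of [16, 17].

**Gap-ETH.** *There are constants $\eta,c_0\in(0,1)$ and $d\in\mathbb N$ with the following property. Consider 3-CNF formulas with $\nu$ clauses in which each variable occurs at most $d$ times. Call such a formula far if every assignment violates at least $\eta\nu$ clauses. No algorithm distinguishes satisfiable formulas from far ones in time $O(2^{c_0\nu})$.*

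A *block* is a set of clauses. An *answer* for a block is a $\pm1$ assignment to its variables that satisfies its clauses. Our reductions list all answers, and declare the formula unsatisfiable if some block has none.

Given one answer for each block of a family, a variable is *disputed* if two answers disagree on it. Giving the undisputed variables their common values satisfies every covered clause that has no disputed variable. Hence:

> $(\ast)$ If the formula is far and the family covers all but $\eta\nu/2$ clauses, then at least $\eta\nu/(2d)$ variables are disputed.

## 3 Algorithms for Minimizing the $\mathcal C$-bound

### 3.1 A Quadratic Program

Consider the problem
$$\min_{w\ge0}\ \Phi(w),\qquad \Phi(w)=\mathbf E\,\max\big\{1-M_i(w),\ \|w\|_1-1\big\}^2. \tag{P}$$
By (1), the maximum is at least $|1-M_i(w)|$. With slack variables, (P) is a convex quadratic program of polynomial size. In the multi-label setting this uses the identity $M_i=\min_j\big(s_{ij}+\sum_{l\ne j}\min\{s_{il},0\}\big)$. It is therefore solvable in polynomial time [18].

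Let $\hat\rho$ be a minimizer normalized to sum to one, or any distribution if the minimizer is $0$. By (2), $\mathcal C(\hat\rho)\le\min\Phi$.

**Definition 2 (the threshold).** For $0<\mu<1$ and $0\le\sigma<\sqrt{\mu(1-\mu)}$, let
$$F(\mu,\sigma)=\left(\frac{2\sigma\sqrt\mu+(1+\mu)\sqrt{(1-\mu)^2+\sigma^2}}{(1+\mu)^2+\sigma^2}\right)^{2}. \tag{3}$$

Equivalently, $F=\sin^2(\alpha+\beta)$, where $\alpha,\beta\in[0,\pi/2)$ are given by
$$\tan\alpha=\frac{\sigma}{1+\mu},\qquad \sin^2\beta=\frac{(1-\mu)^2+\sigma^2}{(1+\mu)^2+\sigma^2}.$$
Since $\sigma^2<4\mu$, we have $\sin\alpha<\cos\beta$, so $\alpha+\beta<\pi/2$. Both angles increase with $\sigma$, and hence so does $F$.

**Theorem 1 (the polynomial-time guarantee).** *In either setting, let $\rho$ be any distribution whose margin has mean $\mu>0$ and variance $\sigma^2$. If $\sigma^2\ge\mu(1-\mu)$, then $\mathcal C(\hat\rho)\le\mathcal C(\rho)$. Otherwise, $\mathcal C(\hat\rho)\le F(\mu,\sigma)$.*

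*Proof.* Write $M=M_i(\rho)$. In the first case $u=\mu_1/\mu_2\le1$, so $u-1\le0\le1-uM$ and $\Phi(u\rho)=\mathcal C(\rho)$.

In the second case put $H=(1+M)/2$. The angle in $L^2$ between $H$ and the constant $1$ is $\alpha$, and $\|1-M\|/2=\|H\|\sin\beta$. For $u\ge0$,
$$\max\{1-uM,\ u-1\}=|1-uH|+u(1-M)/2 .$$
With $v=u\|H\|$, the triangle inequality gives
$$\sqrt{\Phi(u\rho)}\le\sqrt{(v-\cos\alpha)^2+\sin^2\alpha}+v\sin\beta .$$
Take $v=\cos\alpha-\sin\alpha\tan\beta$, which is positive because $\alpha+\beta<\pi/2$. The right-hand side then equals $\sin(\alpha+\beta)$. ∎

The program does not need to know $\mu$ or $\sigma$. At $\sigma=0$, the guarantee $\big(\frac{1-\mu}{1+\mu}\big)^2$ is the one that Kantorovich's inequality gives for margins in $[\mu,1]$.

The linear 2-margin of [4] offers no comparable guarantee. Take three labels and three voters, where voter $j$ errs exactly on label $j$. The uniform vote has margin $1/3$, but the 2-margin is negative for every $\rho$.

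### 3.2 Approximation Schemes

**Theorem 2 (the approximation schemes).** *Given $\gamma,\varepsilon\in(0,1)$, one can compute a distribution whose $\mathcal C$-bound is at most $\mathcal C(\rho)+\varepsilon$ for every $\rho$ with $\mu_1\ge\gamma$. The running time is $n^{T}\mathrm{poly}(N,T)$, where $T=O(1/(\gamma\varepsilon)^2)$ in the multiclass setting and $T=O(\log(2Q)/(\gamma\varepsilon)^2)$ in the multi-label setting.*

*Proof.* For each $T$-tuple of voters, with empirical distribution $\rho'$, let $j(i)$ minimize $s_{ij}(\rho')$. Solve (P) with $\|w\|_1$ replaced by $s_{i,j(i)}(w)$ in the $i$-th term, and keep the best solution. By (1) and (2), each objective still dominates the $\mathcal C$-bound of the normalized solution.

Now draw the tuple i.i.d. from $\rho$, and put $\Delta_i=\max_j|s_{ij}(\rho')-s_{ij}(\rho)|$. In the multiclass setting, the variances of the $Q$ empirical class frequencies sum to at most $1/T$, so $\Delta_i^2$ has expectation at most $4/T$. In the multi-label setting, Hoeffding's inequality gives $\Pr(\Delta_i\ge t)\le2Qe^{-Tt^2/2}$, so this expectation is at most $2(1+\ln 2Q)/T$. For $T$ as stated, some tuple therefore has $\|\Delta\|\le\gamma\varepsilon/6$.

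By (1), $s_{i,j(i)}(\rho)\le\max\{M_i(\rho),0\}+2\Delta_i$. Take $w=u\rho$ with $u=\mu_1/\mu_2\le1/\gamma$. The $i$-th maximum is at most $|1-uM_i(\rho)|+2\Delta_i/\gamma$. The objective is thus at most $(\sqrt{\mathcal C(\rho)}+\varepsilon/3)^2\le\mathcal C(\rho)+\varepsilon$. ∎

## 4 Lower Bounds for Multiclass Classification

### 4.1 Linear Examples

Both reductions of this section need to prescribe linear margins.

**Definition 3 (linear examples).** Let $L$ be an even integer. A *linear example* gives each voter a value $v_i(h)\in[-1,1]$ that is a multiple of $2/L$. Its margin is $\sum_h w_hv_i(h)$. An *extended instance* may contain both ordinary and linear examples.

**Lemma 1.** *An extended instance with three classes, or with two labels, can be converted into an ordinary instance of the same kind with $nL$ voters and $mL$ examples. The minimum of $\mathcal C$ is unchanged, and every attainable margin distribution remains attainable.*

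*Proof.* Make copies $(h,l)$ of the voters and $(i,l')$ of the examples, for $0\le l,l'<L$. On copies of ordinary examples, $(h,l)$ votes like $h$.

On a copy of a linear example, $(h,l)$ is right if $(l+l')\bmod L<L(1+v_i(h))/2$. Otherwise it outputs one fixed wrong class, or flips only the first label. The margin there is the weight of the right voters minus that of the wrong ones.

Splitting each weight evenly among its copies preserves the margin distribution. Conversely, merging the copies of each voter replaces the $L$ margins of an example by their average. This preserves $\mu_1$ and does not increase $\mu_2$. ∎

### 4.2 Hardness with Three Classes

**Theorem 3 (NP-hardness).** *Fix $\varepsilon\in(0,1)$. Given an instance with three classes and a rational $\gamma>0$, it is NP-hard to distinguish the following cases:*

- *some $\rho$ has margin $\gamma$ on every example, so that $\mathcal C(\rho)=0$;*
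- *every $\rho$ has $\mathcal C(\rho)>1-\gamma^{1-\varepsilon}$.*

*This holds with $\gamma=N^{-\Theta(1)}$, and also for multi-label instances with two labels.*

*Proof.* We reduce from 3-colouring a graph on $\nu$ vertices. Create a *team* of six voters for each pair $(v,c)$ of a vertex and a colour, and one more voter $h_0$. Thus $n=18\nu+1$. Let $r_{v,c}$ be the weight of team $(v,c)$, and put $r_v=\sum_c r_{v,c}$.

The *tests* are the following $m_0=\mathrm{poly}(\nu)$ examples. The linear tests have margins
$$\rho(h_0),\qquad \rho(h_0)+\rho(h)-\rho(h'),\qquad \rho(h_0)+r_v-r_{v'},$$
for all teammates $h,h'$ and all vertices $v,v'$.

There is also one ordinary test for each edge $\{v,v'\}$ and colour $c$. Its true class is $1$, and $h_0$ votes for it. Team $(v,c)$ splits its members evenly between classes $1,2$, and team $(v',c)$ between classes $1,3$. Every other team splits evenly among all three classes. If teammates have equal weights, the two strengths are
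$$\rho(h_0)+r_{v,c}/2\qquad\text{and}\qquad\rho(h_0)+r_{v',c}/2. \tag{4}$$
With two labels, $h_0$ and half of each team are right. The other half flips label 1 in team $(v,c)$, label 2 in team $(v',c)$, and both labels in the remaining teams. Then (4) holds without the factors $1/2$.

Finally, add $L$ linear examples on which every voter has value $\gamma=2/L$.

Given a proper colouring, put weight $\gamma$ on $h_0$ and spread the rest evenly over the members of the selected teams. Every margin then equals $\gamma$.

Suppose now that the graph is not 3-colourable. We claim that every $\rho$ has a test with $|M_i(\rho)|>\kappa$, where $\kappa=1/(4n^2)$. Assume otherwise. Then $\rho(h_0)\le\kappa$, teammates' weights differ by at most $2\kappa$, and
$$r_v\ge(1-\kappa)/\nu-2\kappa\ge1/(2\nu)\quad\text{for every }v.$$
Colour each vertex by its heaviest team, whose weight is at least $1/(6\nu)$. Some edge is monochromatic. Equalizing the weights within teams changes each strength by at most $2n\kappa$. By (4), both strengths of the corresponding test are at least $1/(12\nu)-2n\kappa\ge1/(2n)>\kappa$. This contradiction proves the claim.

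Let $R>\kappa$ be the Euclidean norm of the vector of test margins. With $m=m_0+L$, we have $m\mu_1\le2+\sqrt{m_0}\,R$ and $m\mu_2\ge R^2$. Therefore
$$1-\mathcal C(\rho)\le P/L<P\gamma,\qquad\text{where } P=(2/\kappa+\sqrt{m_0})^2=\mathrm{poly}(\nu).$$
Choose an even $L=\mathrm{poly}(\nu)$ with $L\ge2P^{1/\varepsilon}$, so that $P\gamma\le\gamma^{1-\varepsilon}$, and apply Lemma 1. ∎

In the first case, Theorem 1 gives $\mathcal C(\hat\rho)\le1-4\gamma/(1+\gamma)^2\le1-\gamma$. So the power of $\gamma$ in Theorem 3 is optimal.

For constant $\gamma$, Theorem 2 runs in polynomial time. We next show that the degree of this polynomial has the right order.

**Theorem 4 (the optimal exponent).** *Assume Gap-ETH. There are $\varepsilon_0,c_1>0$ such that, for every sufficiently small $\gamma>0$, the task of Theorem 2 with $\varepsilon=\varepsilon_0$ and three classes cannot be solved in time $O(N^{c_1/\gamma^2})$.*

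*Proof.* We first fix constants that do not depend on $\gamma$. Put $c=\eta/(48d^2)$, and take an integer $\lambda\ge2+4/c$. Let $\theta$ be the reciprocal of an integer, with
$$\theta(\lambda+1)^2\le(1-\theta)c^2/128,$$
and put $\kappa=\theta/32$. Let $k$ be the largest even square for which $\gamma_0=\kappa/(3\sqrt k+\lambda)$ is at least $2\gamma$. Then $k=\Theta(1/\gamma^2)$.

*Voters.* Partition the $\nu\ge k$ clauses into $k$ blocks of size at most $\lceil\nu/k\rceil$. Create a voter $(x,f)$ for each block $x$ and each of its answers $f$, and one more voter $h_0$.

Put $S=(3k+\lambda\sqrt k)/2$ and work with the rescaled weights $w=S\rho$. Let $r_x$ be the total $w$-weight of block $x$, and put
$$R=\sum_xr_x,\qquad \Delta^2=\sum_x(r_x-1)^2+(R-k)^2 .$$

*Agreement tests.* Form a multigraph on the blocks, with one edge between two blocks for each variable they share. Its degrees are at most $6d\nu/k$. Greedy colouring partitions its edges into $\lfloor12d\nu/k\rfloor$ matchings, some possibly empty.

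An agreement test consists of a uniformly chosen matching and independent uniform signs for its edges and for the unmatched blocks. If $x$ is matched by an edge with variable $v$, the sign of voter $(x,f)$ is the edge's sign times $f(v)$. Otherwise it is the sign of $x$. The voter chooses class $2$ or $3$ according to its sign, while $h_0$ chooses the true class $1$. If $Z(w)$ is the weighted sum of the signs, then
$$2M(w)=2(S-R)-R-|Z(w)|=\lambda\sqrt k-3(R-k)-|Z(w)|. \tag{5}$$

*Balance tests.* With probability $1/2$ draw $\tau$ uniformly from $\{\pm1\}^k$, and otherwise let $\tau=(1,\dots,1)$. Put $\bar\tau=\sum_x\tau_x/S$. The test is the linear example with value $(\tau_x-\bar\tau)/2$ for $(x,f)$ and value $-\bar\tau/2$ for $h_0$. Here $2M(w)=\sum_x\tau_x(r_x-1)$, whose mean square is $\Delta^2/2$.

A *test* is an agreement test with probability $\theta$ and a balance test otherwise. Put
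$$V(\rho)=\tfrac1k\,\mathbf E_{\rm test}\,(2M(w))^2 .$$

*A gap for $V$.* In this step, $\mathbf E$ and $\|\cdot\|$ refer to the agreement tests. Call $w$ *pure* if it gives weight $1$ to one answer of each block and weight $0$ to the other answers.

For pure $w$ and a fixed matching, $Z$ is a sum of independent signs. The coefficients have absolute value $1$ for unmatched blocks, $2$ for agreeing edges and $0$ for disagreeing edges. Its variance is at most $2k$. Let $z\sqrt k$ be the value that $\mathbf E|Z|$ takes when all edges have coefficient $2$. The number $z\le\sqrt2$ can be computed from the matchings.

If the formula is satisfiable, a satisfying assignment gives a pure $w$ with $\Delta=0$ and
$$V\le\theta\big((\lambda-z)^2+2\big)\le v_1:=\theta(\lambda-z+c/4)^2 .$$

Suppose that the formula is far. The $L^1$ Berry–Esseen theorem [19] implies that, for independent uniform signs $\xi_l$,
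$$\mathbf E\Big|\sum_l a_l\xi_l\Big|=\sqrt{\tfrac2\pi\textstyle\sum_l a_l^2}+O\big(\max_l|a_l|\big),$$
with an absolute constant. If a matching has $D$ disagreeing edges, the variance of $Z$ drops by $4D$, so its mean absolute value drops by at least $D/\sqrt k-O(1)$. By $(\ast)$, the average of $D$ over the matchings is at least $2ck$. For large $k$, every pure $w$ thus satisfies
$$\mathbf E|Z(w)|\le(z-c)\sqrt k .$$
By convexity, this extends to every $w$ with all $r_x=1$. For such $w$, (5) gives $\|2M(w)\|\ge(\lambda-z+c)\sqrt k$.

For general $w$, rescale each block to weight $1$, filling empty blocks arbitrarily, and give $h_0$ weight $S-k$. By (5), this moves $2M$ by at most
$$3|R-k|+\Big(2\sum_x(r_x-1)^2\Big)^{1/2}\le4\Delta$$
in norm. If $\Delta\le c\sqrt k/8$, it follows that
$$V\ge v_2:=\theta(\lambda-z+c/2)^2 .$$
If $\Delta>c\sqrt k/8$, the balance tests give $V\ge(1-\theta)c^2/128\ge v_2$. Our constants ensure $v_2\le1$ and $v_2-v_1\ge2\theta$.

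*From $V$ to $\mathcal C$.* By repeating examples, let the tests form a fraction $\kappa^2$ of the sample. The rest consists of a linear example on which all voters have value $\gamma_0=\kappa\sqrt k/(2S)$. For every $\rho$,
$$\mu_2=\gamma_0^2(1-\kappa^2+V),\qquad\big|\mu_1-\gamma_0(1-\kappa^2)\big|\le\gamma_0\kappa\sqrt V .$$
Hence $|\mu_1/\sqrt{\mu_2}-(1+V)^{-1/2}|\le2\kappa$, and so $|\mathcal C(\rho)-V/(1+V)|\le4\kappa$.

A satisfiable formula thus gives a vote with $\mu_1\ge\gamma_0/2\ge\gamma$ and $\mathcal C\le\frac{v_1}{1+v_1}+4\kappa$. A far formula gives $\mathcal C\ge\frac{v_2}{1+v_2}-4\kappa$ for every vote. These thresholds differ by at least $\theta/2-8\kappa=\theta/4$, so we take $\varepsilon_0=\theta/5$.

Apply Lemma 1 with $L=4S/\kappa$. For fixed $k$, the resulting instance has size $2^{3\nu/k}\mathrm{poly}(\nu)$ and can be built within that time. Since $k=\Theta(1/\gamma^2)$, a small enough $c_1$ contradicts Gap-ETH. ∎

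## 5 The Exact Threshold in the Multi-label Setting

We now show that the value $F$ cannot be lowered. The hard instances hide a vote whose margin takes two values $a\le b$. A vote that fails to find it can do essentially no better than margins $a$ and $1$.

A margin equal to $z\in[0,1]$ with probability $p\in(0,1)$, and to $1$ otherwise, has $\mathcal C$-bound
$$G_p(z)=\min_{u\ge0}\big[p(1-uz)^2+(1-p)(1-u)^2\big]=\frac{p(1-p)(1-z)^2}{pz^2+1-p}. \tag{6}$$
This function is continuous and strictly decreasing in $z$, and $G_p(0)=p$.

**Lemma 2 (the extremal margins).** *Let $0<a\le\mu<1$. Put $p=(1-\mu)/(1-a^2)$, and define $b$ by $pa+(1-p)b=\mu$. Then $\mu\le b<1$. A margin equal to $a$ with probability $p$, and to $b$ otherwise, has variance*
$$\sigma_a^2=\frac{(1-\mu)(\mu-a)^2}{\mu-a^2}<\mu(1-\mu),$$
*and $G_p(a)=F(\mu,\sigma_a)$.*

*Proof.* The choice of $p$ means that $pa^2+1-p=\mu$. Hence $(1-p)(1-b)=pa(1-a)>0$. Also $b\ge\mu$, because $a\le\mu$. The variance is $p(\mu-a)^2/(1-p)=\sigma_a^2$, and its upper bound is equivalent to $a(1+\mu)<2\mu$.

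Work in the plane of functions on two points with probabilities $p$ and $1-p$. Put $M=(a,b)$, $M'=(a,1)$ and $H=(1+M)/2$. Then
$$\|M'-H\|=\tfrac12\|1-M\|=\|H\|\sin\beta,\qquad\|M'\|^2=\mu=\|H\|^2-\|M'-H\|^2 .$$
So the triangle $0,M',H$ has a right angle at $M'$, and the angle between $M'$ and $H$ is $\beta$. The angle between $H$ and $1$ is $\alpha$.

Since $a\le\frac{1+a}{1+b}\le1$, the direction of $H$ lies between those of $M'$ and $1$. The angle between $M'$ and $1$ is therefore $\alpha+\beta$. Its squared sine is $G_p(a)$. ∎

As $a$ ranges over $(0,\mu]$, $\sigma_a^2$ takes every value in $[0,\mu(1-\mu))$. The margin $(a,b)$ has $\mathcal C$-bound $G_p(a/b)<G_p(a)$. Hence $F(\mu,\sigma)>\sigma^2/(\mu^2+\sigma^2)$ throughout this range.

The next lemma is the form of birthday repetition [13] that we need. Two partial assignments are *consistent* if they agree on their common variables.

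**Lemma 3 (blocks and questions).** *Fix $\delta\in(0,1)$ and $q\in\mathbb N$. From a formula as in Gap-ETH, one can build in time $2^{O(\sqrt\nu)}$:*

- *$K=O(\sqrt\nu)$ blocks of $O(\sqrt\nu)$ clauses each, with $K$ a multiple of $q$;*
- *a list of questions, each a set of $O(\sqrt\nu)$ variables.*

*If the formula is far, the following holds for every choice of answers $(f_x)_{x\le K}$. For all but a fraction $\delta^2$ of the questions $W$, every assignment to $W$ is consistent with fewer than $\delta K$ of the answers.*

*Proof.* We may assume that $\nu$ is large. Choose a prime $k$ with $\nu\le k^2\le9\nu$, and index the clauses by distinct pairs $(e,e')\in\mathbb F_k^2$. With $t=\lceil18/(\eta\delta)\rceil$, place clause $(e,e')$ in the blocks $e+je'$ for $1\le j\le t$. Each block has at most $tk$ clauses.

For a uniform pair, these $t$ indices are uniform and pairwise independent. By Chebyshev's inequality, any family of at least $\delta k$ blocks covers all but $k^2/(t\delta)\le\eta\nu/2$ clauses. Repeat each block $q$ times, so that $K=qk$. Any family of at least $\delta K$ blocks has the same covering property.

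Add dummy variables to reach $4k^2$ variables, and put $\zeta=\eta/(72d)$. A constant power of the Margulis graph gives an explicit constant-degree graph on these variables whose nontrivial normalized eigenvalues have absolute value at most $\zeta/2$. In such a graph, a random walk of $\ell$ steps avoids a set of density at least $\zeta$ with probability at most $(1-\zeta/2)^\ell$ [20, Theorems 3.6 and 8.2]. Choose $\ell=O(k)$ with $2^K(1-\zeta/2)^\ell\le\delta^2$. The questions are the vertex sets of the walks of $\ell$ steps, one for each walk.

Fix the answers. By $(\ast)$, each family of at least $\delta K$ blocks disputes a set of variables of density at least $\zeta$. By a union bound, all but a fraction $\delta^2$ of the questions meet every one of these sets. No assignment to such a question is consistent with an entire family. ∎

**Theorem 5 (the multi-label threshold).** *Assume Gap-ETH. Fix a rational $\mu\in(0,1)$, a number $0\le\sigma<\sqrt{\mu(1-\mu)}$, and $0<\varepsilon<F(\mu,\sigma)-\sigma^2/(\mu^2+\sigma^2)$. No algorithm running in time $N^{o(\log N)}$ distinguishes the following multi-label instances:*

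- *some $\rho$ has a margin with mean $\mu$ and variance at most $\sigma^2$;*
- *every $\rho$ has $\mathcal C(\rho)>F(\mu,\sigma)-\varepsilon$.*

*Proof.* *Parameters.* Let $a_0$ be the largest point of $(0,\mu]$ with $\sigma_{a_0}=\sigma$. Choose a rational $a\in[a_0,\mu]$ close to $a_0$, and take the rational numbers $p,b$ of Lemma 2. Then $\sigma_a\le\sigma$ and, by continuity, $G_p(a)>F(\mu,\sigma)-\varepsilon$.

Choose a rational $0<\delta<(1-a)/2$ so small that $a'=(a+2\delta)/(1-2\delta)$ satisfies
$$2a'\le1+a,\qquad(1-\delta)\,G_p(a')>F(\mu,\sigma)-\varepsilon. \tag{7}$$
Apply Lemma 3 with $q$ such that $\delta K$, $(1-a)K/2$ and $(1-b)K/2$ are integers.

*The instance.* The voters are the pairs $(x,f)$, where $f$ is an answer for block $x$. There are two kinds of examples.

- The *balance example* has one label for each set $T$ of $(1-a)K/2$ blocks. Voter $(x,f)$ errs on this label exactly when $x\in T$.
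- The *example of question $W$* has one label for each pair $(g,T)$, where $g$ is an assignment to $W$ and $T$ is a set of $(1-b)K/2$ blocks. Voter $(x,f)$ errs on this label exactly when $x\in T$ and $f$ is consistent with $g$.

Equalize the numbers of labels by adding labels on which no voter errs. This changes no margin. Repeat examples so that the balance example has frequency $p$ and the questions share the rest equally. The instance has size $N=2^{O(\sqrt\nu)}$ and can be built in time $2^{O(\sqrt\nu)}$. Denote its margins by $M_0$ and $M_W$.

*Satisfiable formulas.* Restrict a satisfying assignment to each block, and weight the resulting $K$ voters equally. All strengths of the balance example equal $a$. All strengths of a question are at least $b$, with equality when $g$ agrees with the satisfying assignment. Thus $M_0=a$ and every $M_W=b$. The margin has mean $\mu$ and variance $\sigma_a^2\le\sigma^2$.

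*Far formulas.* Fix any $\rho$, and let $t$ be the total weight of its $\delta K$ heaviest blocks. The $(1-a)K/2$ heaviest blocks weigh at least $t+\big(\frac{1-a}2-\delta\big)(1-t)$. By (1) and (7),
$$M_0\ \le\ a+2\delta-(1+a)t\ \le\ a'(1-2\delta-2t). \tag{8}$$

For each block $x$, draw an answer $f_x$ from $\rho$ conditioned on that block, choosing arbitrarily if its weight is zero. Let $\pi_W$ be the probability that $W$ is one of the exceptional questions of Lemma 3 for these answers. The average of $\pi_W$ is at most $\delta^2$. So at least a fraction $1-\delta$ of the questions have $\pi_W\le\delta$, and we call them *good*.

Let $W$ be good and let $g$ be an assignment to $W$. The weight of the voters consistent with $g$ equals the expected weight of the blocks $x$ whose $f_x$ is consistent with $g$. These blocks weigh at most $t$ unless $W$ is exceptional, so the expectation is at most $t+\delta$. Hence
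$$\text{every strength of a good question is at least }1-2\delta-2t. \tag{9}$$

If $M_0\le0$, then (2) gives $\mathcal C(\rho)\ge p\ge G_p(a)>F(\mu,\sigma)-\varepsilon$.

If $M_0>0$, then $1-2\delta-2t>0$ by (8). For good $W$, (1) and (9) give $M_W\ge1-2\delta-2t$, and so $0<M_0/M_W\le a'$. By (6), for every $u\ge0$,
$$\mathbf E\,(1-uM)^2=\mathbf E_W\big[p(1-uM_0)^2+(1-p)(1-uM_W)^2\big]\ \ge\ (1-\delta)\,G_p(a').$$
By (2) and (7), $\mathcal C(\rho)>F(\mu,\sigma)-\varepsilon$ in this case too.

An algorithm running in time $N^{o(\log N)}=2^{o(\nu)}$ would therefore contradict Gap-ETH. ∎

Since $\mathcal C(\rho)$ can be evaluated in polynomial time, Theorem 5 also rules out finding a vote with $\mathcal C$-bound at most $F(\mu,\sigma)-\varepsilon$. Theorem 1 shows that this value is sharp, and Theorem 2 shows that the running time is sharp.

The ordinary exponential time hypothesis already suffices to exclude polynomial time. Dinur's PCP theorem [21], followed by the occurrence reduction of [22], maps a 3-SAT instance of size $s$ to a formula as in Section 2 with $\nu=s\,\mathrm{polylog}(s)$. Our instance then has size $2^{o(s)}$.

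## 6 Conclusion and Outlooks

The obstacle noticed in [4] appears as soon as there are three classes or two labels. For multi-label votes we have measured it exactly. When $\mu_2\ge\mu_1$, the program (P) matches the $\mathcal C$-bound of the reference vote. When $\mu_2<\mu_1$, which is precisely when the $\mathcal C$-bound beats the first-order bound, a loss is unavoidable, and (P) incurs the least loss possible in polynomial time.

These lower bounds concern the value of the empirical $\mathcal C$-bound and do not say that low risk is hard to reach. Indeed, minimizing the convex function $\mathbf E\max\{0,1-M_i(w)\}^2$ gives a vote whose empirical risk is at most $\min_\rho\mathcal C(\rho)$. The hardness comes from the penalty that the variance places on large margins, which argues for one-sided bounds when outputs are complex.

Two questions remain open: the optimal dependence on $\varepsilon$ in Theorem 2, and whether the exponent $1/\gamma^2$ is still necessary when some multiclass vote has constant margin $\gamma$.
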